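# Invariance of Domain, Duality and Degree for D.C. Fredholm Mappings in Spaces with Shrinking Bases

Claude

*Autonomous unpublished manuscript*

We consider equations in Banach spaces whose left-hand side is locally the sum of a $C^1$ mapping and a d.c. (delta-convex) mapping. The nonsmooth part need not be compact or small. Let the domain be a connected open subset of a space with separable dual. If the mapping becomes locally bi-Lipschitz when finitely many linear equations are added, then its derivative has the same index at all points of strict differentiability. If the mapping itself is locally bi-Lipschitz, then it is open as soon as its image has one interior point. This gives an implicit function theorem that needs no Jacobian.

For range spaces with a shrinking basis, such as separable Hilbert spaces, we prove an Alexander duality theorem for closed, locally bi-Lipschitz embeddings of this class with finite index. It contains a Jordan–Brouwer separation theorem and yields a homotopy invariant degree mod 2 for proper mappings of index zero.

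*Keywords:* d.c. mapping, implicit function, invariance of domain, Fredholm index, Alexander duality, degree

*2020 Mathematics Subject Classification:* 47J07, 47H11, 46T20, 52A41, 58B15

## 1. Introduction

Optimality conditions and complementarity problems lead to equations built from convex functions, and these functions usually have kinks. We consider a system

$$G(x,y)=0 \tag{1}$$

with a parameter $x$ and an unknown $y$. For finitely many differentiable convex equations with invertible Jacobian, Würker [18] studied the implicit function $y(x)$ and showed that its components need be neither convex nor concave. We ask what convexity does provide when there is no Jacobian and the number of equations is infinite. The first question is then whether $y(x)$ exists.

For $m$ continuous equations in $m$ unknowns, local solvability follows from the estimate $\|G(x,y)-G(x,y')\|\ge c\|y-y'\|$ by Brouwer's invariance of domain (cf. [10]). In infinite dimensions this tool is lost: a Hilbert space is homeomorphic to a closed half-space [9].

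The classical substitutes treat compact or condensing perturbations of the identity [6, 11, 12], smooth Fredholm mappings [14], or mappings whose derivatives have invertible convex combinations, as in Clarke's theorem [3]. For d.c. mappings, the inverse function theorem of Veselý and Zajíček [16] is finite-dimensional. Duda [5] treated finite-dimensional perturbations, and Zajíček [19] studied d.c. graphs of finite codimension. We show that convexity can take the place of compactness and smoothness.

All spaces are real, and $Y,Z$ are Banach spaces. Following [16], a continuous convex function $f$ *controls* a continuous mapping $D$ into $Z$ if $f+\nu D$ is convex for all $\nu\in Z^*$ with $\|\nu\|\le1$. In this case $D$ is called *d.c.* An example is $D=\sum_i g_iz_i$, where $\|z_i\|\le1$ and the $g_i\ge0$ are convex with locally bounded sum. D.c. mappings on open sets are locally Lipschitz, and compositions of locally d.c. mappings are locally d.c. [17, Proposition 3.1].

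We call $F:U\to Z$, with $U$ open, *admissible* if it is locally the sum of a d.c. mapping and a $C^1$ mapping. We call it *semi-Fredholm* if every point has a neighborhood on which

$$\|F(u)-F(v)\|+\|K(u-v)\|\ge c\|u-v\| \tag{2}$$

for some $c>0$ and some bounded linear $K:Y\to\mathbb R^d$. For $C^1$ mappings this says that the derivatives have finite-dimensional kernel and closed range. If $K=0$ is always possible, $F$ is *locally bi-Lipschitz*.

**Throughout the paper $Y^*$ is separable.** For admissible semi-Fredholm mappings on connected open subsets of $Y$ we prove the following.

- The index of the derivative is the same at all points of strict differentiability (Theorem 3.1).
- A locally bi-Lipschitz mapping is open exactly if this index is zero (Theorem 3.2). This gives the existence of $y(x)$ (Theorem 3.3).
- If $Z$ has a shrinking basis, closed locally bi-Lipschitz embeddings of finite index satisfy Alexander duality (Theorem 4.2). For such $Z$, proper mappings of index zero have a degree mod 2 (Theorem 5.1).

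Separable Hilbert spaces, $c_0$, $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$ have shrinking bases.

The main step is Theorem 2.5. A continuous convex function is locally almost constant along a subspace of finite codimension, except on a set that every compact polyhedron can avoid. The same avoidance holds for the image of this set under a bi-Lipschitz mapping controlled by the function, if $Z^*$ is separable. The idea of sorting bad points by their subgradients is due to Preiss and Zajíček [13]. The notion of smallness comes from infinite-dimensional topology [15].

At the good points we use the following known result, in which $\alpha$ is the Kuratowski measure of noncompactness.

**Theorem 1.1.** *Let $\Omega\subset Y$ be open, and let $R:\Omega\to Y$ be continuous with $\alpha(R(C))\le\frac12\alpha(C)$ for all bounded $C\subset\Omega$. If $I+R$ is injective, then it is an open mapping.*

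**Remark.** This is a case of Nussbaum's invariance of domain theorem [12].

## 2. Flat points of convex functions

Subspaces are always closed. In this section $B\subset Y$ is an open ball, $L\ge1$, and on $B$ we have

$$\begin{gathered}F=D+S,\qquad S\in C^1,\qquad f\text{ controls }D,\qquad \operatorname{Lip}f\le L,\\ \|u-v\|\le\|F(u)-F(v)\|\le L\|u-v\|.\end{gathered} \tag{3}$$

After multiplication by a constant, every admissible locally bi-Lipschitz mapping has this form near each point. A point of Fréchet differentiability of $f$ is called *smooth*. Smooth points are dense [1].

**Lemma 2.1.** *At a smooth point $w$, both $f$ and $F$ are strictly differentiable, and $\|h\|\le\|F'(w)h\|\le L\|h\|$. Let $\|S'(v)-S'(v')\|\le\delta$ on a ball $B'\subset B$. Then, for convex combinations $\bar u=\sum\lambda_iu_i$ in $B'$, and for $w,w+h\in B'$ with $w$ smooth,*

$$\Big\|\sum\lambda_iF(u_i)-F(\bar u)\Big\|\le\sum\lambda_if(u_i)-f(\bar u)+\delta\sum\lambda_i\|u_i-\bar u\|, \tag{4}$$

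$$\|F(w+h)-F(w)-F'(w)h\|\le f(w+h)-f(w)-f'(w)h+\delta\|h\|. \tag{5}$$

**Proof.** For $D$, inequality (4) without the last term is Jensen's inequality for the functions $f+\nu D$. The last term accounts for $S$.

Put $r(h)=f(w+h)-f(w)-f'(w)h$. For $\|\nu\|\le1$, the convex functions $f\pm\nu D$ have sum $2f$. So they are differentiable at $w$, and their remainders are nonnegative with sum $2r$. Thus the remainder of $\nu D$ is at most $r$ in absolute value, uniformly in $\nu$. This gives the differentiability of $D$ and (5).

A convex function with values in $[0,a]$ on a ball of radius $2s$ is $(a/s)$-Lipschitz on the concentric ball of radius $s$. Applying this to the remainders gives strict differentiability. The bounds on $F'(w)$ follow from (3). □

Let $0<\varepsilon\le1$. A point $u\in B$ is *$\varepsilon$-flat* if there are a neighborhood of $u$ and a subspace $Y_0$ of finite codimension such that

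$$|f(v+h)-f(v)|\le\varepsilon\|h\|$$

whenever $h\in Y_0$ and $v,v+h$ lie in this neighborhood. The remaining points form a relatively closed set $\Sigma_\varepsilon\subset B$. Adding a continuous linear functional to $f$ does not change $\Sigma_\varepsilon$. Smooth points are $\varepsilon$-flat for every $\varepsilon$.

**Example 2.2.** For $f(u)=\|u^-\|$ on $\ell_2$ and $\varepsilon<1$, the set of non-flat points is the nonnegative cone. It lies in no closed hyperplane.

**Lemma 2.3.** *Let $u$ be $\varepsilon$-flat. There are a ball $B_0$ around $u$ and a subspace $Y_0$ of finite codimension such that, for every smooth $w\in B_0$ and $T=F'(w)$,*

$$\|F(v+h)-F(v)-Th\|\le10\varepsilon\|h\|\qquad(v,\ v+h\in B_0,\ h\in Y_0). \tag{6}$$

**Proof.** Choose $r$ so that the flatness estimate and $\|S'(v)-S'(v')\|\le\varepsilon$ hold on $B(u,2r)$. For smooth $w\in B(u,r)$ and $h\in Y_0$ with $\|h\|\le r$, inequality (5) gives

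$$\|F(w+h)-F(w)-F'(w)h\|\le3\varepsilon\|h\|.$$

Put $B_0=B(u,\varepsilon r/(4L))$. For smooth $w,w'\in B_0$ and $h\in Y_0$ with $\|h\|=r$ we get

$$\|(F'(w)-F'(w'))h\|\le6\varepsilon r+2L\|w-w'\|\le7\varepsilon r.$$

Hence (6) holds for smooth $v$, and by density for all $v$. □

To measure $\Sigma_\varepsilon$ we need one more notion. A set $A\subset Z$ is *$\theta$-thin* if for each $z\in A$ there are a weak\* null sequence of unit functionals $\nu_i$ and numbers $t_i\to0$ with

$$\nu_i(z'-z)\le\theta\|z'-z\|+t_i\qquad\text{for all }z'\in A. \tag{7}$$

**Lemma 2.4.** *Let $P$ be a compact polyhedron of dimension $n$, and let $A\subset Z$ be $\theta$-thin with $\theta\le1/(20(n+1))$. Then the mappings $g$ with $\operatorname{dist}(g(P),A)>0$ form a dense open subset of $C(P,Z)$.*

**Proof.** Openness is clear. For density, first note that a weak\* null sequence of unit functionals satisfies $\liminf\|\nu_i|_{Z_0}\|\ge\frac12$ for every subspace $Z_0$ of finite codimension. Otherwise a subsequence stays within some $a<\frac12$ of a fixed $\mu\in Z_0^\perp$. Then $\|\mu\|\le a$ by weak\* lower semicontinuity, so $1\le2a$, which is false.

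Let $g\in C(P,Z)$ and $t>0$. Put $\beta=1/(n+1)$ and $\sigma=\beta/10$. Triangulate $P$, with barycentric coordinates $\chi_p$, so finely that $\|g(s)-g(p)\|<t$ whenever $\chi_p(s)>0$. Let $p_1,\dots,p_l$ be the vertices with $\operatorname{dist}(g(p_j),A)<5t$, and choose $z_j\in A$ with $\|z_j-g(p_j)\|<5t$.

Going far enough in the sequence belonging to $z_j$, we can successively choose unit functionals $\nu_j$ and vectors $e_j$ with $\|e_j\|\le3$ such that:

- $\nu_j(e_j)=1$, and for $i<j$ we have $\nu_i(e_j)=0$ and $|\nu_j(e_i)|\le\sigma$;
- $|\nu_j|\le\sigma t$ on the compact set $g(P)-z_j$;
- $\nu_j(z'-z_j)\le\theta\|z'-z_j\|+\sigma t$ for all $z'\in A$.

Put $\tilde g=g+t\sum_j\chi_{p_j}e_j$. Then $\|\tilde g-g\|\le3t$.

Suppose that $\|z'-\tilde g(s)\|<\sigma t$ for some $z'\in A$ and $s\in P$. Choose a vertex $p$ with $\chi_p(s)\ge\beta$. Then $\|g(p)-z'\|<5t$, so $p=p_j$ for some $j$, and $\|z'-z_j\|<10t$. Therefore

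$$\beta t-3\sigma t\le\nu_j(z'-z_j)\le10\theta t+\sigma t\le\tfrac12\beta t+\sigma t,$$

which is impossible. Thus $\operatorname{dist}(\tilde g(P),A)\ge\sigma t$. □

**Theorem 2.5.** *Let (3) hold, let $0<\varepsilon\le1$, and let $P$ be a compact polyhedron.*

(i) *The mappings that avoid $\Sigma_\varepsilon$ are dense in $C(P,Y)$.*

(ii) *If $Z^*$ is separable, the mappings that avoid $F(\Sigma_\varepsilon)$ are dense in $C(P,Z)$.*

**Proof.** Since $f$ controls the identity, (i) is a case of (ii). By Lemma 2.4 and Baire's theorem, it suffices to cover $F(\Sigma_\varepsilon)$ by countably many $\theta$-thin sets, for each $\theta>0$.

*Step 1: Subdivision.* Fix a small $\delta\in(0,1)$. Since $Y^*$ is separable, $\Sigma_\varepsilon$ is a countable union of sets $A$ with two properties:

- $A$ lies in an open ball $B'\subset B$ on which $\|S'(v)-S'(v')\|\le\delta$;
- for some $q$ with $\|q\|\le L$, every point of $A$ has a subgradient within $\delta$ of $q$.

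Fix such a set $A$ and replace $f$ by the $2L$-Lipschitz function $f-q$. Fix $u\in A$, and translate so that $u=0$, $F(0)=0$ and $f(0)=0$. Then

$$f(v)\ge-\delta\|v\|\quad(v\in B),\qquad f(v)\le\delta\|v\|\quad(v\in A).$$

Take any $t>0$ with $B(0,3t)\subset B'$. Below, $O(\delta t)$ denotes a quantity of norm at most $\delta t$ times a constant depending only on $L$. Put

$$C=\{v:\ \|v\|\le t,\ f(v)\le\delta t\},\qquad \Gamma=\operatorname{conv}F(C).$$

The set $C$ is convex, and $|f|\le\delta t$ on it. By (4), every point of $\Gamma$ is within $O(\delta t)$ of $F(C)$. For $v\in A$ and $\lambda=t/\max(t,\|v\|)$, convexity and (4) give

$$\lambda v\in C,\qquad \lambda F(v)=F(\lambda v)+O(\delta t). \tag{8}$$

*Step 2: The set $\Gamma$ misses a short vector in every subspace of finite codimension.* We claim that there is $m$, depending only on $L$ and $\varepsilon$, with the following property. If $m\delta\le1$, then every subspace $Z_0$ of finite codimension contains a vector $y$ with

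$$\|y\|\le m\delta t,\qquad \operatorname{dist}(y,\Gamma)\ge\delta t. \tag{9}$$

Suppose that $Z_0$ contains no such vector. Then for each $y\in Z_0$ with $\|y\|\le m\delta t$ there is $v_y\in C$ with $F(v_y)=y+O(\delta t)$. By (4), the image of the midpoint of $v_y$ and $v_{-y}$ is $O(\delta t)$. So (3) gives $v_y+v_{-y}=O(\delta t)$, and consequently $f(\pm v_y)=O(\delta t)$.

Choose a smooth point $w$ with $\|w\|\le\delta t$, and put $T=F'(w)$. The remainders of $f$ at $w$ in the directions $\pm v_y$ are nonnegative. Their sum is

$$f(w+v_y)+f(w-v_y)-2f(w)=O(\delta t).$$

Hence (5) gives $Tv_y=y+O(\delta t)$.

The subspace $Y_0=T^{-1}(Z_0)$ has finite codimension. Let $h\in Y_0$ with $\|h\|\le m\delta t/L$, and take $y=Th$. Since $T$ does not decrease norms, $h=v_y+O(\delta t)$. Thus there is $c_1=c_1(L)$ with

$$|f(v+h)|\le c_1\delta t\qquad(\|v\|\le\delta t,\ h\in Y_0,\ \|h\|\le m\delta t/L).$$

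Let $m\ge2L$. By convexity along lines parallel to $Y_0$,

$$|f(v+h)-f(v)|\le\frac{2c_1L}{m}\|h\|\qquad(v,\ v+h\in B(0,\delta t),\ h\in Y_0).$$

For $m\ge2c_1L/\varepsilon$ this contradicts $0\in\Sigma_\varepsilon$. The claim is proved.

*Step 3: Separating functionals.* For $y$ as in (9) there is a unit functional $\nu$ with $\nu(y)\ge\sup_\Gamma\nu+\delta t$. As $0\in\Gamma$, we get $\|\nu|_{Z_0}\|\ge1/m$. Also $\sup_\Gamma\nu\le m\delta t$. Undoing the translation, we obtain from (8) and (3)

$$\nu(F(v)-F(u))\le\delta_1\max\big(t,\|F(v)-F(u)\|\big)\qquad(v\in A), \tag{10}$$

where $\delta_1=(m+c_2)\delta$ and $c_2=c_2(L)$.

Let $Z_i$ be the common kernel of the first $i$ members of a dense sequence in $Z^*$. Then $\|\mu|_{Z_i}\|\to0$ for every $\mu\in Z^*$. Apply (10) with $Z_0=Z_i$ and $t=t_i\to0$, obtaining functionals $\nu_i$. Along a subsequence they converge weak\* to some $\nu^u$, and $\|\nu_i-\nu^u\|\ge1/(2m)$. In the limit,

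$$\nu^u(F(v)-F(u))\le\delta_1\|F(v)-F(u)\|\qquad(v\in A). \tag{11}$$

Split $A$ into countably many parts on which $\|\nu^u-\nu^v\|\le\delta_1$. Let $u,v$ be in the same part, and put $z=F(u)$, $z'=F(v)$. Inequality (11) with $u$ and $v$ interchanged gives $\nu^u(z-z')\le2\delta_1\|z-z'\|$. Adding (10), we find

$$(\nu_i-\nu^u)(z'-z)\le3\delta_1\|z'-z\|+\delta_1t_i.$$

After normalization, this shows that the image of each part is $6m\delta_1$-thin. Since $m$ does not depend on $\delta$, this constant is arbitrarily small. □

**Corollary 2.6.** *For every open ball $B_1\subset B$, the set $B_1\setminus\Sigma_\varepsilon$ is weakly contractible. If $Z^*$ is separable, $O\subset Z$ is open and $N\subset O\cap F(\Sigma_\varepsilon)$ is closed in $O$, then the inclusion $O\setminus N\subset O$ is a weak homotopy equivalence.*

**Proof.** Take a mapping of a closed disc of any dimension into $O$ whose boundary avoids $N$. Approximate it by a mapping that avoids $N$ everywhere. If the approximation is close enough, the linear homotopy stays in $O$ and avoids $N$ on the boundary. This proves the second assertion. The first follows in the same way from Theorem 2.5(i). □

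## 3. Index and implicit functions

The index of an operator with finite-dimensional kernel and closed range is the dimension of its kernel minus the codimension of its range. It lies in $\mathbb Z\cup\{-\infty\}$ and is locally constant in the operator norm [8, Chapter IV, §5].

**Theorem 3.1.** *Let $U\subset Y$ be open and connected, and let $F:U\to Z$ be admissible and semi-Fredholm. Then the points of strict differentiability of $F$ are dense in $U$, and $F'(u)$ has the same index at all of them.*

**Proof.** It suffices to prove this on small balls. Replacing $F$ by $(F,K)$, with $K$ from (2), lowers all indices by $d$. So we may assume (3). Density follows from Lemma 2.1.

Take $\varepsilon=1/20$. Let $w,w'$ be smooth points in the ball $B_0$ of Lemma 2.3. By (6), the restrictions of $F'(w)$ and $F'(w')$ to $Y_0$ differ by at most $\frac12$. All operators on the segment between these restrictions are therefore bounded below, and they have the same index. Hence $F'(w)$ and $F'(w')$ have the same index.

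Thus the index at smooth points extends to a locally constant function on $B\setminus\Sigma_\varepsilon$. This set contains all smooth points, and it is connected by Corollary 2.6. Finally, if $F$ is strictly differentiable at $u$, then $F'(w)\to F'(u)$ as smooth points $w$ tend to $u$. □

We call this common value the *index of $F$*. If $U$ is not connected, we use the term when all components give the same value.

**Theorem 3.2.** *Let $U\subset Y$ be open and connected, and let $F:U\to Z$ be admissible and locally bi-Lipschitz. The following are equivalent:*

(i) *$F(U)$ has an interior point;*

(ii) *$F$ has index zero;*

(iii) *$F$ is an open mapping.*

**Proof.** Clearly (iii) implies (i).

Assume (i). Cover $U$ by countably many closed balls, each contained in an open ball on which (3) holds up to a constant factor. Their images are closed, so by Baire's theorem one of them has an interior point. Hence there is a smooth point $w$ such that $F(w)$ is interior to the image of this ball.

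For $z\in Z$ and small $s>0$ we can write $F(w)+sz=F(v_s)$ with $\|v_s-w\|=O(s)$. Then $F'(w)(v_s-w)/s\to z$. The operator $F'(w)$ is injective with closed range, so it is bijective. This proves (ii).

Assume (ii). Then $Z$ is isomorphic to $Y$, so $Z^*$ is separable. We may assume (3), and we take $\varepsilon=1/20$.

We first show that $F$ is open near every $\varepsilon$-flat point. The operator $T$ of Lemma 2.3 is invertible, with $\|T^{-1}\|\le1$. Put $R=T^{-1}F-I$, and let $\pi$ be a finite rank projection with kernel $Y_0$. Near the point, (6) gives

$$\|R(v)-R(v')\|\le\tfrac12\|v-v'\|+(L+2)\|\pi(v-v')\|.$$

Since $\pi$ is compact, Theorem 1.1 applies.

Now let $B_1=B(u_0,r)$ be any ball with closure in $B$, and put $W=B(F(u_0),r)$. By (3), the sets

$$M=F(B_1)\cap W,\qquad N=F(B_1\cap\Sigma_\varepsilon)\cap W$$

are closed in $W$. The set $M\setminus N$ is open by the preceding paragraph. It is nonempty, because it contains the images of the smooth points near $u_0$. By Corollary 2.6, $W\setminus N$ is connected. So $M\setminus N=W\setminus N$, and $M=W$. □

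**Theorem 3.3.** *Let $A$ be an open convex subset of a normed space, let $U\subset Y$ be open and connected, and let $G:A\times U\to Z$ be admissible. Suppose that, for some $c>0$,*

$$\|G(x,y)-G(x,y')\|\ge c\|y-y'\|\qquad(x\in A,\ y,y'\in U), \tag{12}$$

*and that $G(x_0,U)$ has an interior point for one $x_0\in A$.*

*If $G(\bar x,\bar y)=0$, then for all $x$ near $\bar x$ the system (1) has exactly one solution $y(x)\in U$, and $y(\cdot)$ is Lipschitz near $\bar x$. If $U=Y$, then $G(x,\cdot)$ is a bijection onto $Z$ for every $x\in A$.*

**Proof.** Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$. For $x\in A$ consider

$$(t,y)\mapsto\big(t,\ G(x_0+\vartheta(t)(x-x_0),y)\big).$$

This mapping is admissible and locally bi-Lipschitz on $\mathbb R\times U$. Its image contains $(-\infty,0)\times G(x_0,U)$, so it is open by Theorem 3.2. Taking $t=1$, we see that $G(x,\cdot)$ is open.

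Let the closure of $B(\bar y,r)$ lie in $U$. By (12), the image of this ball under $G(x,\cdot)$ meets $B(G(x,\bar y),cr)$ in a relatively closed set. This set is also open and nonempty, so it is the whole ball. This gives both existence statements. Uniqueness and the Lipschitz property follow from (12), since

$$c\|y(x)-y(x')\|\le\|G(x',y(x))-G(x,y(x))\|.\qquad\square$$

**Remark.** In particular, an admissible bi-Lipschitz mapping of $Y$ into itself that is the identity on some ball is onto. No admissible locally bi-Lipschitz mapping takes $Y$ onto a closed half-space, in contrast to the homeomorphisms of [9]. The following examples illustrate the assumptions.

**Example 3.4.** Let $Y=\mathbb R\oplus H$, where $H$ is a separable infinite-dimensional complex Hilbert space regarded as a real space. For $u=(t,y)$ put

$$F(u)=\big(t,\ e^{i\pi t/\|u\|}y\big),\qquad F(0)=0.$$

This mapping is bi-Lipschitz; its inverse has the opposite sign in the exponent. By homogeneity, $\|F''(u)[h,h]\|\le C\|h^\perp\|^2/\|u\|$ for $u\neq0$, where $h^\perp$ is the component of $h$ orthogonal to $u$. Hence $C\|\cdot\|$ controls $F$.

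For $y\ne0$ and $t\ne0$, the mean of $F'(0,y)$ and $F'(t,0)$ has rank one. So a condition of Clarke's type fails at the origin, even after restriction to a subspace of finite codimension. Our theorems still apply.

**Example 3.5.** The shift on $\ell_2$ is bi-Lipschitz of index $-1$, so the assumption on $G(x_0,U)$ cannot be omitted. The polynomial mapping

$$(t,y)\mapsto\big(t,\ ((t^2+1/n)y_n)_n\big)$$

of $\mathbb R\oplus\ell_2$ is injective, and it is open near every point with $t\ne0$. It is not open at the origin. So injectivity cannot replace the lower estimate in Theorem 3.2.

## 4. Overdetermined systems

From now on $Z$ has a shrinking basis. This means that the basis projections satisfy $\pi_n^*\nu\to\nu$ in norm for all $\nu\in Z^*$. In particular, $Z^*$ is separable. The basis is needed for the following reduction to finite dimensions.

**Lemma 4.1.** *There is $\varepsilon>0$, depending only on $Z$, with the following property. Let (3) hold, let $F$ have finite index $-k$, and let $u$ be $\varepsilon$-flat. Then there are a splitting $Z=Z_0\oplus V$ with $\dim V=d+k$ for some $d$, open balls $A_0\subset Z_0$ and $\Delta_0\subset\mathbb R^d$, and a homeomorphism $\Phi$ of $A_0\times\Delta_0$ onto an open neighborhood of $u$ such that*

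$$F(\Phi(a,b))=(a,\psi(a,b)),\qquad\psi(a,b)\in V. \tag{13}$$

**Proof.** Put $\kappa=2+\sup\|\pi_n\|$. Every subspace $Z_1$ of finite codimension contains the range of a projection $\Pi$ with finite-dimensional kernel and $\|\Pi\|\le\kappa$. Indeed, write $Z_1=\bigcap_{i\le l}\ker\nu_i$ with independent $\nu_i$, and choose $z_j$ with $\nu_i(z_j)=\delta_{ij}$. The operators

$$J_n=I+\sum_i(\pi_n^*\nu_i-\nu_i)\otimes z_i$$

tend to $I$ in norm and satisfy $\nu_iJ_n=\pi_n^*\nu_i$. So we can take $\Pi=J_n(I-\pi_n)J_n^{-1}$ for large $n$.

Let $\varepsilon=1/(20\kappa)$, and take $Y_0,T$ from Lemma 2.3. Choose $\Pi$ for $Z_1=T(Y_0)$. Let $Z_0$ be its range and $V$ its kernel, and replace $Y_0$ by $T^{-1}(Z_0)$. If $E\cong\mathbb R^d$ is a complement of $Y_0$, then $\dim V=d+k$.

For small $b\in E$, the mapping $h\mapsto\Pi F(u+b+h)$ differs from the isomorphism $T:Y_0\to Z_0$ by a $\frac12$-Lipschitz mapping near $0$. Also $\|T^{-1}\|\le1$. By the contraction principle with parameter,

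$$u+b+h\mapsto(\Pi F(u+b+h),b)$$

is a homeomorphism between neighborhoods of $u$ and $(\Pi F(u),0)$. Let $\Phi$ be its inverse. □

**Theorem 4.2.** *Let $Z$ have a shrinking basis, and let $U\subset Y$ and $O\subset Z$ be open. Let $F:U\to O$ be admissible and locally bi-Lipschitz, with finite index $-k$. Suppose that $F$ is a homeomorphism onto a relatively closed subset $M$ of $O$. Then, for $\Lambda=\mathbb Z$ or $\mathbb Z_2$ and all $j$,*

$$H^j(O,O\setminus M;\Lambda)\cong H^{j-k}(U;\mathcal O), \tag{14}$$

*where $\mathcal O$ is a locally constant sheaf with stalk $\Lambda$. It is constant if $\Lambda=\mathbb Z_2$ or if $U$ is simply connected.*

**Proof.** For relatively open $W\subset M$ put

$$h^j(W)=H^j(O',O'\setminus W;\Lambda),$$

where $O'$ is an open set containing $W$ as a closed subset. By excision this does not depend on $O'$. Let $\mathcal H^j$ be the associated sheaves on $M$.

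Call $W$ *regular* if, on $W$, we have $\mathcal H^j=0$ for $j\ne k$ and $\mathcal H^k$ is locally constant with stalk $\Lambda$. Regularity is a local property. It holds if $W$ has a base of open sets on which $h^j=0$ for $j\ne k$ and $h^k\cong\Lambda$, with isomorphic restriction maps between nested members.

Singular and sheaf cohomology agree on open subsets of Banach spaces [2, Chapter III]. We therefore have the local cohomology spectral sequence $H^i(W;\mathcal H^j)\Rightarrow h^{i+j}(W)$ of [7, §1]. For regular $W$ it gives an isomorphism

$$h^j(W)\cong H^{j-k}(W;\mathcal H^k), \tag{15}$$

compatible with restrictions. So it suffices to show that $M$ is regular. We work on a ball $B$ where (3) holds, with $\varepsilon$ from Lemma 4.1.

*Step 1: Flat points.* Use the chart (13) and write $\Psi=F\circ\Phi$. Fix an open ball $A\subset A_0$ and a point $a\in A$. For compact $C\subset\Delta_0$, the set $M_C=\Psi(A\times C)$ is closed in $A\times V$. We claim that

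$$e_j(C):=H_j\big((A\times V)\setminus M_C,\ (\{a\}\times V)\setminus M_C;\ \mathbb Z\big)=0\quad\text{for all }j. \tag{16}$$

We use the bisection argument from the classical proof of the Jordan–Brouwer theorem. The claim holds if $C$ is empty. It also holds if $C$ is a point, since $M_C$ is then the graph of a continuous function on $A$.

Since $\Psi$ is injective, $M_{C\cap C'}=M_C\cap M_{C'}$. Thus the groups $e_j$ have Mayer–Vietoris sequences. Since homology has compact supports, $e_j(\bigcap C_i)=\varinjlim e_j(C_i)$ for decreasing sequences of compact sets.

Use induction on the dimension of the affine hull of $C$. Cut $C$ by a hyperplane of this hull into closed parts $C'$ and $C''$. By induction $e_*(C'\cap C'')=0$. Hence a nonzero class in $e_j(C)$ stays nonzero in $e_j(C')$ or in $e_j(C'')$. Repeated cutting gives sets shrinking to a point, on all of which the class stays nonzero. This contradicts the direct limit formula and proves (16).

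Now let $\Delta$ be an open ball with closure in $\Delta_0$, and put $W=\Psi(A\times\Delta)$. This set is closed in $O'=(A\times V)\setminus M_{\partial\Delta}$. By (16), the five lemma and Alexander duality in the finite-dimensional space $V$ [4, Chapter VIII],

$$H_j(O',O'\setminus W)\cong H_j\big(V\setminus\psi(a,\partial\Delta),\ V\setminus\psi(a,\overline\Delta)\big)\cong H_c^{d+k-j}(\Delta).$$

The last group is $\mathbb Z$ for $j=k$ and zero otherwise.

For smaller balls $A'\subset A$ and $\Delta'\subset\Delta$, choose $a\in A'$. The map induced by inclusion corresponds to the isomorphism $H_c^*(\Delta')\to H_c^*(\Delta)$. By the universal coefficient theorem, these sets $W$ form a base of the required kind. Hence $F(B\setminus\Sigma_\varepsilon)$ is regular.

*Step 2: All points.* Let $B_1\subset B$ be an open ball. Put $W=F(B_1)$ and $N=F(B_1\cap\Sigma_\varepsilon)$, and let $O'$ be an open set containing $W$ as a closed subset. Then $N$ is closed in $O'$, and Corollary 2.6 gives

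$$h^j(W)=H^j(O',O'\setminus W)\cong H^j(O'\setminus N,O'\setminus W)=h^j(W\setminus N).$$

The set $W\setminus N$ is regular by Step 1. It is homeomorphic to the open set $B_1\setminus\Sigma_\varepsilon$, which is weakly contractible by Corollary 2.6. So $\mathcal H^k$ is constant on $W\setminus N$.

By (15), $h^j(W)=0$ for $j\ne k$, and $h^k(W)\cong\Lambda$ is the group of sections of $\mathcal H^k$ over $W\setminus N$. For a smaller ball, the restriction map is restriction of sections to a nonempty connected open subset. It is therefore an isomorphism. Thus $F(B)$ is regular. □

**Corollary 4.3.** *Let $Z$ have a shrinking basis. Let $F:Y\to Z$ be admissible, with $\|F(u)-F(v)\|\ge c\|u-v\|$ for all $u,v$ and some $c>0$. If $F$ has index $-k$ with $1\le k<\infty$, then $Z\setminus F(Y)$ has the integral cohomology of $S^{k-1}$. For $k=1$ it has exactly two components.*

**Proof.** The set $F(Y)$ is closed, and $F$ is a homeomorphism onto it. Apply (14) with $O=Z$ and $U=Y$, and use the exact sequence of the pair. □

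**Remark.** For $\Lambda=\mathbb Z_2$, formula (15) shows that there is exactly one class $\tau_M\in H^k(O,O\setminus M;\mathbb Z_2)$ whose germ is nonzero at every point of $M$. We call it the *Thom class*. By this characterization and the Künneth formula, it is compatible with restriction, homeomorphisms and products.

## 5. Systems with several solutions

We now drop injectivity. A mapping is *proper over* a set $W$ if the preimages of compact subsets of $W$ are compact. The next theorem extends Smale's degree mod 2 [14] to admissible mappings.

**Theorem 5.1.** *Let $Z$ have a shrinking basis. Consider admissible semi-Fredholm mappings $F:U\to Z$ of index zero, with $U\subset Y$ open, and points $z$ such that $F$ is proper over a neighborhood of $z$. One can assign to them numbers $\deg(F,z)\in\mathbb Z_2$ with the following properties.*

(i) *The number $\deg(F,z)$ is locally constant in $z$.*

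(ii) *If $F$ is a local homeomorphism at every point of $F^{-1}(z)$, then $\deg(F,z)$ is the number of these points mod 2. In particular, $\deg(F,z)\ne0$ implies that $F(u)=z$ is solvable.*

(iii) *Let $G$ be admissible and semi-Fredholm on $I\times U$, where $I\supset[0,1]$ is an open interval. Suppose that $G|_{[0,1]\times U}$ is proper over a neighborhood of $z$, and that $G(0,\cdot)$ has index zero. Then $G(1,\cdot)$ has index zero, and*

$$\deg(G(0,\cdot),z)=\deg(G(1,\cdot),z).$$

**Proof.** *Definition.* The fibre $Q=F^{-1}(z)$ is compact. Combining finitely many operators from (2), we find $K:Y\to\mathbb R^d$ such that $(F,K)$ is locally bi-Lipschitz near $Q$. The set of pairs $u\ne v$ in $Q$ with $Ku=Kv$ is then compact. After adding finitely many functionals to $K$, we may assume that it is empty.

Thus $(F,K)$ is locally injective near $Q$ and injective on $Q$. So it is injective on a bounded neighborhood of $Q$. By properness, this neighborhood contains $F^{-1}(W)$ for a small ball $W$ around $z$.

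Again by properness, $(F,K)$ maps $F^{-1}(W)$ homeomorphically onto a closed subset $M$ of $W\times\mathbb R^d$. We have $M\subset W\times\overline\Delta$ for some ball $\Delta$. The index of $(F,K)$ is $-d$, so Theorem 4.2 provides the Thom class $\tau_M$ in degree $d$. With $\iota_z(s)=(z,s)$, define

$$\deg(F,z)=\iota_z^*\tau_M\in H^d(\mathbb R^d,\mathbb R^d\setminus\overline\Delta;\mathbb Z_2)=\mathbb Z_2. \tag{17}$$

*Independence of the choices.* Shrinking $W$ or enlarging $\Delta$ does not change (17). Suppose that $K$ is replaced by $(K,K')$ with $K':Y\to\mathbb R^e$. The new set $M'$ is the graph of a bounded continuous function on $M$. Extend this function to a bounded continuous $g$ on $W\times\mathbb R^d$. The homeomorphism

$$(z',s,s')\mapsto(z',s,s'-g(z',s))$$

preserves the fibres over $W$ and takes $M'$ to $M\times\{0\}$. The Thom class of $M\times\{0\}$ is the product of $\tau_M$ and the generator of $H^e(\mathbb R^e,\mathbb R^e\setminus\{0\})$. Hence (17) is unchanged. Any two choices of $K$ have a common enlargement, so the degree is well defined.

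(i) For $z'\in W$, the mappings $\iota_{z'}$ are homotopic as mappings of pairs.

(ii) Here $Q$ is finite. Near each point of $M$ over $z$, the set $M$ is the graph of the continuous function $K\circ F^{-1}$, formed with a local inverse. So the local Thom class restricts to the generator on the fibre. By excision, each point contributes $1$ to (17).

(iii) With $\vartheta$ as in the proof of Theorem 3.3, put

$$\tilde G(t,u)=(t,G(\vartheta(t),u)).$$

This mapping is admissible and semi-Fredholm on $\mathbb R\times U$. It is proper over $\mathbb R\times W$ for a neighborhood $W$ of $z$. It equals $\mathrm{id}\times G(0,\cdot)$ for $t<0$, and $\mathrm{id}\times G(1,\cdot)$ for $t>1$. By Theorem 3.1, both $\tilde G$ and $G(1,\cdot)$ have index zero.

Multiplying $M$ and its ambient set by an interval does not change (17). So the two degrees in question are $\deg(\tilde G,(-1,z))$ and $\deg(\tilde G,(2,z))$. They agree by (i). □

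As an application, we obtain invariance of domain without a Lipschitz inverse.

**Corollary 5.2.** *Let $Z$ have a shrinking basis, and let $U\subset Y$ be open. Every locally injective, admissible, semi-Fredholm mapping $F:U\to Z$ of index zero is open.*

**Proof.** Let $B$ be a small ball around $u_0$ such that $F$ is injective and (2) holds on $\overline B$. By (2), $F|_{\overline B}$ is proper. So there is a ball $W$ around $F(u_0)$ that misses $F(\partial B)$, and $F|_B$ is proper over $W$.

Choose a point $w\in B$ of strict differentiability with $F(w)\in W$. Some finite rank perturbation $T$ of $F'(w)$ is invertible. Near $w$, the mapping $T^{-1}F-I$ is the sum of a finite rank operator and a $\frac12$-Lipschitz mapping. By Theorem 1.1, $F$ is a local homeomorphism at $w$.

Hence $\deg(F|_B,F(w))=1$, and Theorem 5.1 gives $W\subset F(B)$. □

**Remark.** The separability of $Y^*$ is used for the density of smooth points and for the subdivision in Theorem 2.5. Apart from making $Z^*$ separable, the shrinking basis enters only in Lemma 4.1. We do not know whether either assumption can be removed. The control function is essential to our proof of Theorem 2.5, so the argument gives no information about arbitrary Lipschitz mappings.
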